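# Stochastic Factorisations, Extra Hidden States and the Persistence of Topology in the Space of Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $V$ be a stochastic matrix of rank $r$, and let $SF_k(V)$ be the space of its stochastic factorisations with $k$ hidden states, up to relabelling. Mond, Smith and van Straten found that $SF_r(V)$ can be disconnected. We ask how many extra states are needed to undo such fragmentation. For an elementary reason, the inclusion $SF_r(V)\to SF_{2r}(V)$ is always null-homotopic. We prove that in the worst case the factor 2 cannot be lowered.

**Theorem 0.1** *For every non-empty finite simplicial complex $\Sigma$ there is a constant $c>0$ with the following property. There are positive stochastic matrices $V$, of arbitrarily large rank $r$, and maps $\Sigma\to SF_r(V)$, such that the composite $\Sigma\to SF_k(V)$ has a left homotopy inverse whenever $r\le k\le 2r-r^{1-c}$.*

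**Theorem 0.2** *Let $c=1/6400$. Given a positive rational stochastic matrix $V$, of rank $r$, and two rational points of $SF_r(V)$, it is PSPACE-hard to distinguish between the following cases:*

1. *they lie in the same connected component of $SF_r(V)$;*
2. *they lie in different components of $SF_k(V)$ whenever $r\le k\le 2r-r^{1-c}$.*

*For each fixed rational $\lambda$ with $1\le\lambda<2$, deciding whether they lie in the same component of $SF_{\lfloor\lambda r\rfloor}(V)$ is PSPACE-complete. For $\lambda\ge2$ they always do.*

Both obstructions survive an error of $r^{-9}$ in each entry of the fitted matrix.

**Key words:** Stochastic matrices, hidden variables, non-negative factorisation, overparametrisation, homotopy retracts, PSPACE

## 1 Introduction

An *explanation* of the dependence between two discrete random variables $X$ and $Y$ is a hidden variable $Z$, given which they are independent. If $V$ is the matrix of conditional probabilities of $Y$ given $X$, then an explanation with $k$ states amounts to a factorisation $V=UW$ into stochastic matrices, with $U$ having $k$ columns. The number $k$ cannot be less than the rank $r$ of $V$. When $k=r$, the factorisation is said to be of *rank size*.

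Mond, Smith and van Straten [13] identified the space of rank-size factorisations with a space of simplices sandwiched between two polyhedra. They showed that it can have many connected components, already in rank 3. Two people fitting the same model to the same data can therefore obtain perfect fits which no continuous family of perfect fits will reconcile.

Two questions follow. Can one tell whether two given explanations are separated in this way? And does the separation go away when the model is allowed some extra states?

With $2r$ states the second question is easy: one keeps both explanations side by side and shifts weight from the first to the second. We show that asymptotically nothing cheaper works in general. Any finite pattern of components and holes can be present at rank size and still be present with $(2-o(1))r$ states. Throughout this range, the first question is as hard as any problem that can be solved with a polynomial amount of memory, which is the meaning of PSPACE-completeness.

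Section 2 states a single theorem from which our results follow. Its proof has a combinatorial half, in Section 3, and a linear-algebraic half, in Section 4. They are put together in Section 5.

### 1.1 Earlier work

The local geometry of rank-size factorisations has been developed by Kubjas, Robeva and Sturmfels [10] and by Krone and Kubjas [9]. Vavasis [17] proved that deciding their existence is NP-hard. Shitov [16] proved that spaces of non-negative factorisations are universal among bounded semi-algebraic sets. His theorem concerns one size $k$, which is not required to equal the rank, and it does not describe the maps between different sizes.

Extra hidden states often help in practice [4]. Haeffele and Vidal [7] give descent guarantees when the number of factors exceeds the number of entries of the matrix, while Zhang [18] gives non-global local minima of the squared error with arbitrarily many factors. The device of holding two solutions side by side is familiar from neural networks; see, for example, [11].

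The closest analogue of Theorem 0.2 that we know of is discrete. Hirahara and Ohsaka [8] proved that the number of sets needed to pass from one set cover to another is PSPACE-hard to approximate within a factor $2-o(1)$. Their proof uses probabilistically checkable proofs. Ours does not need them, because a single rank-one matrix can record an entire configuration of the system being simulated.

Reductions from clique covers to Boolean and non-negative factorisations are due to Orlin [14] and Shitov [15]. They spend additional factors on every edge of the graph, which would swamp the factor 2. The main new step here, Proposition 4.1, is a reduction whose additional cost is negligible for large sparse graphs, and which produces factorisations of rank size.

### 1.2 What does this mean for statistics?

A map with a left homotopy inverse is injective on connected components and on every homology group. Theorem 0.1 thus provides holes of any dimension, in any number, which are not filled in until the number of states has almost doubled.

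The fit need not be exact. Our matrices have at most $r^2$ rows. Give these rows equal probability. By Pinsker's inequality, a model whose expected log-likelihood is within $r^{-20}$ of the maximum reproduces every entry of $V$ to within $r^{-9}$. Our obstructions therefore apply to the whole region of such models.

These are worst-case statements, and the matrices are very large. We make no claim about typical data.

## 2 Stochastic Factorisations of Arbitrary Size

We write $[n]=\{1,\dots,n\}$, and $J$ for a matrix of ones of any shape. A *term* is a non-negative matrix of rank at most 1. For a stochastic matrix $V$ we use the following notation:

$$\begin{array}{lcl}
\widetilde{SF}_k(V)&=&\text{$k$-tuples of terms with sum }V\\
\widetilde{SF}_k(V;\varepsilon)&=&\text{$k$-tuples of terms whose sum is within $\varepsilon$ of $V$ in every entry.}
\end{array}$$

Omitting the tilde denotes the quotient by permutations of the terms. Appending a zero term includes each space in the corresponding space for $k+1$.

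A non-zero term is uniquely a product $uw$ of a non-negative column $u$ and a probability row $w$. So a point of $\widetilde{SF}_k(V)$ is a stochastic factorisation $V=UW$, in which we forget any row of $W$ belonging to a zero column of $U$. When $k$ is the rank there are no zero columns, and we recover the spaces of [13].

**Proposition 2.1** *If $V$ has rank $r$ and $SF_r(V)\ne\emptyset$, then the inclusions $\widetilde{SF}_r(V)\to\widetilde{SF}_{2r}(V)$ and $SF_r(V)\to SF_{2r}(V)$ are null-homotopic.*

**Proof** Fix $(T_1^0,\dots,T_r^0)\in\widetilde{SF}_r(V)$. The homotopy
$$\big((1-s)T_1,\dots,(1-s)T_r,\ sT^0_1,\dots,sT^0_r\big),\qquad 0\le s\le1,$$
ends at a constant map, and it passes to the quotients. □

For mere disconnection, a simple example shows that the factor 2 is needed.

**Example 2.2** Let $\Lambda$ be the incidence matrix of a projective plane of order $s$. Put $r=s^2+s+1$ and $V=\Lambda/(s+1)$. Since $\Lambda\Lambda^{\top}=sI+J$, the matrix $V$ has rank $r$, and $\Lambda-\frac{s+1}{r}J$ has operator norm $\sqrt s$. An $a\times b$ zero submatrix therefore satisfies $(s+1)ab/r\le\sqrt{sab}$, whence $\min(a,b)\le r^{3/4}$.

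There is no positive $2\times2$ submatrix, so each term of a factorisation is supported in one row or one column. Label each term with such a row or column. The rows and columns not used as labels form a zero submatrix. Hence the labels include at least $r-r^{3/4}$ rows, or at least that many columns.

If $k+1<2(r-r^{3/4})$, exactly one alternative holds, and changing a single label does not alter which. The alternative then depends only on the factorisation, and it divides $SF_k(V)$ into two disjoint closed sets. For $k\ge r$, one contains $V=IV$ and the other contains $V=VI$.

To go further we need a concise description of complicated spaces. A *conflict graph* is a graph $H$, without loops, on the set $[n]\times[q]$. We read $(z,a)$ as the statement that variable $z$ takes the value $a$, and adjacent statements are said to *conflict*. Put
$$\Sigma(H)=\{n\times q\text{ stochastic matrices }x:\ x_{z,a}\,x_{z',a'}=0\text{ whenever $(z,a)$ and $(z',a')$ conflict}\}.$$
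A set $L\subseteq[n]\times[q]$ is *admissible* if it contains no conflicting pair and contains at least one statement about each variable. The stochastic matrices supported in an admissible set form a face of a product of simplices, and $\Sigma(H)$ is the union of these faces.

**Theorem 2.3** *Fix $q\ge2$, and put $t=40(q+1)$ and $c=1/(8qt)$. There is a number $p_0$, depending only on $q$, with the following property. Let $H$ be a conflict graph on $[n]\times[q]$ with $\Sigma(H)\neq\emptyset$, and let $p\ge\max(n,p_0)$ be prime. Then there is a positive rational stochastic matrix $V$, of rank $r$ with $p^t\le r\le 2p^t$ and with at most $r^2$ rows and columns, and there are continuous maps*
$$\Sigma(H)\xrightarrow{\ \sigma\ }\widetilde{SF}_r(V)\longrightarrow SF_K(V;r^{-9})\xrightarrow{\ \pi\ }\Sigma(H),\qquad K=\lfloor 2r-r^{1-c}\rfloor,$$
*whose composite is homotopic to the identity. The middle map is the natural one. The matrix $V$, and the value of $\sigma$ at any given $0/1$ point, can be computed in time polynomial in $p$.*

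## 3 Conflict Graphs and Clique Covers

In this section we replace $H$ by a much larger sparse graph $\Gamma$. Each point of $\Sigma(H)$ will give a weighted cover of the vertices of $\Gamma$ by $N$ cliques, each clique holding its own copy of the point. Conversely, any cover by appreciably fewer than $2N$ cliques will determine an admissible set, by a kind of vote.

Throughout, $p$ is large in terms of $q$. Put
$$N=p^t,\qquad \eta=p^{-1/(4q)},\qquad \mu=q^3p^{q-2}.$$
The $N$ elements of $\mathbb F_p^t$ are called *sites*. A *walk* is a sequence $h=(h_1,\dots,h_q)$ of sites in which each step $h_{a+1}-h_a$ is one of the $p$ vectors $(s,s^2,\dots,s^t)$, $s\in\mathbb F_p$. A *route* is a walk whose sites are distinct.

There are $Np^{q-1}$ walks. At most $p^{q-2}$ of them have prescribed sites in two given positions, since one step between those positions is determined by the other $q-2$ steps. Hence at most $q^2Np^{q-2}$ walks fail to be routes, and
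$$\text{two distinct sites lie together on at most }q^2p^{q-2}\text{ routes.}\tag{1}$$

The first lemma is a standard property of walks on expanders (*cf.* [1]).

**Lemma 3.1** *If $\Omega_1,\dots,\Omega_q$ are sets of at least $\eta N$ sites each, then more than $2Nq^2\mu$ routes lie in $\Omega_1\times\dots\times\Omega_q$.*

**Proof** We use Weil's bound ([12], Theorem 5.38): if $\chi$ is a non-trivial additive character of $\mathbb F_p$, and $f$ is a polynomial of degree $d$ with $1\le d<p$, then $|\sum_s\chi(f(s))|\le(d-1)\sqrt p$.

Give the sites the uniform probability measure. Let $\mathcal A$ be the operator which averages a function over one step, and let $\Pi$ be the orthogonal projection onto the constants. The characters of $\mathbb F_p^t$ form an orthonormal eigenbasis for $\mathcal A$, so Weil's bound gives $\|\mathcal A-\Pi\|\le t/\sqrt p$.

Let $D_a$ be multiplication by the indicator of $\Omega_a$. The proportion of walks lying in the product is $\langle1,D_1\mathcal AD_2\cdots\mathcal AD_q1\rangle$. All these operators have norm at most 1. Replacing the factors $\mathcal A$ by $\Pi$ one at a time shows that the proportion is at least $\eta^q-qt/\sqrt p$. The number of routes in the product is therefore at least
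$$Np^{q-1}\big(p^{-1/4}-qt\,p^{-1/2}-q^2p^{-1}\big).$$
For large $p$ this exceeds $2q^5Np^{q-2}=2Nq^2\mu$. □

The vertex set $E$ of $\Gamma$ consists of the pairs $(z,h)$, with $z\in[n]$ and $h$ a route. Distinct vertices $(z,h)$ and $(z',h')$ are adjacent if there are positions $a,a'$ such that
$$h_a=h'_{a'}\quad\text{and}\quad (z,a),\ (z',a')\text{ do not conflict.}$$
Since $n\le p$, the size and the maximum degree $\Delta$ of $\Gamma$ satisfy
$$|E|\le Np^q,\qquad \Delta\le q^2p^q.\tag{2}$$

A *weighted cover of size $N$* of a graph on $E$ is a non-negative matrix $y$, with $N$ rows and with columns indexed by $E$, such that every column sums to 1 and every row is supported on a clique. We count the empty set as a clique. For $x\in\Sigma(H)$ and a site $i$, put
$$y(x)_{i,(z,h)}=\begin{cases}x_{z,a}&\text{if }h_a=i,\\0&\text{if $i$ does not lie on $h$.}\end{cases}$$
By the definitions of $\Sigma(H)$ and $\Gamma$, this is a weighted cover of size $N$.

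Now we describe the vote. A set $Q\subseteq E$ *backs* the statement $(z,a)$ *at the site* $i$ if it contains more than $\mu$ vertices $(z,h)$ with $h_a=i$. A family $\mathcal Q=(Q_1,\dots,Q_k)$ of subsets of $E$ *elects* $(z,a)$ if there are more than $(1-\eta)N$ sites at which some member of $\mathcal Q$ backs it.

Let $L(\mathcal Q)$ be the set of elected statements. It does not depend on the order of the $Q_j$, and it can only grow when they are enlarged.

**Lemma 3.2** *If a clique $Q$ backs $(z,a)$ at $i$ and backs $(z',a')$ at $i'$, then $i=i'$, and the two statements do not conflict.*

**Proof** Let $(z'',h')$ be any vertex of $Q$. By (1), at most $\mu$ routes through $i$ meet $h'$ at a site other than $i$. So $Q$ contains a vertex $(z,h)$, with $h_a=i$, such that $h$ and $h'$ have no common site except possibly $i$. As $q\ge2$, the two vertices are distinct, and hence adjacent. It follows that $h'_{a''}=i$ for some $a''$, and that $(z,a)$ does not conflict with $(z'',a'')$.

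In particular every route occurring in $Q$ passes through $i$. More than $\mu$ of them pass through $i'$, so (1) forces $i'=i$. Finally, apply the first paragraph to a vertex $(z',h')\in Q$ with $h'_{a'}=i$. □

**Proposition 3.3**

1. *If $\mathcal Q$ consists of at most $(2-4\eta)N$ cliques which cover $E$, then $L(\mathcal Q)$ is admissible.*
2. *If $x\in\Sigma(H)$, and each member of $\mathcal Q$ is contained in the support of a row of $y(x)$, then $L(\mathcal Q)$ is contained in the support of $x$.*

**Proof** *Part 1.* Suppose that two conflicting statements are elected. Then there are more than $(1-2\eta)N$ sites at which both are backed. By Lemma 3.2, each such site needs two different cliques, and no clique serves two sites. So there are more than $(2-4\eta)N$ cliques, a contradiction.

Suppose next that no statement about the variable $z$ is elected. Let $\Omega_a$ be the set of sites at which no member of $\mathcal Q$ backs $(z,a)$, so that $|\Omega_a|\ge\eta N$. Call a vertex $(z,h)$ *neglected* if $h\in\Omega_1\times\dots\times\Omega_q$. By Lemma 3.1, more than $2Nq^2\mu$ vertices are neglected.

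Let $Q$ be a non-empty member of $\mathcal Q$, and fix a route $h^0$ occurring in it. Every neglected vertex $(z,h)$ of $Q$ has $h_a=i$ for some position $a$ and some site $i$ of $h^0$, and then $i\in\Omega_a$. There are at most $q^2$ such pairs $(a,i)$. Each accounts for at most $\mu$ vertices, because $Q$ does not back $(z,a)$ at $i$. Thus $Q$ contains at most $q^2\mu$ neglected vertices, and $2N$ cliques cannot cover them all. This is again a contradiction.

*Part 2.* Suppose that $Q$ is contained in the support of row $i'$, and backs $(z,a)$ at $i$. All routes in $Q$ pass through $i'$, so (1) gives $i=i'$. The definition of $y(x)$ then gives $x_{z,a}>0$. □

## 4 Clique Covers and Rank-size Factorisations

Every term $T$ satisfies $T_{ee}T_{ff}=T_{ef}T_{fe}$. Suppose that a non-negative matrix $M$ has $M_{ef}M_{fe}=0$ whenever $e,f$ are distinct non-adjacent vertices of a graph. Then, in any decomposition of $M$ into terms, the positive diagonal entries of each term form a clique. We now construct such a matrix for which, conversely, weighted covers give decompositions. This section applies to any graph.

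**Proposition 4.1** *Let $\Gamma$ be a graph on a non-empty set $E$, with maximum degree $\Delta$, which has a weighted cover of size $N$. Let $\ell\ge1$ and $m=4^\ell$. There is a non-negative rational matrix $M$, whose rows and columns each include a set indexed by $E$, with the following properties.*

1. *Its rank $r$ satisfies*
$$N\le r\le N+2|E|(3/4)^\ell+2m(\Delta+2m)^5.$$
*It has at most $|E|+r$ rows and columns, none of them zero, and its entries are at most $m$.*
2. *$M_{ee}=1$ for $e\in E$, and $M_{ef}M_{fe}=0$ whenever $e,f\in E$ are distinct and non-adjacent.*
3. *For each weighted cover $y$ of size $N$ there are terms $T_1(y),\dots,T_r(y)$, continuous in $y$, with sum $M$. For $e\in E$, the entry $T_j(y)_{ee}$ equals $y_{j,e}$ if $j\le N$, and equals $0$ if $j>N$.*

*If $y$ is a $0/1$ matrix, the terms are rational. They and $M$ can then be computed in time polynomial in $|E|$, $N$ and $m$.*

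The proof needs two preparations.

Write $e\simeq f$ if $e$ and $f$ are equal or adjacent. We shall partition $E$ in two ways, into *row classes* and into *column classes*. The row class and the column class containing $e$ are denoted $\phi(e)$ and $\psi(e)$. A *link* from a row class $\alpha$ to a column class $\beta$ is a pair $(e,f)\in\alpha\times\beta$ with $e\simeq f$.

**Lemma 4.2** *The partitions can be chosen, in polynomial time, so that every class has size $m$ or $1$, each partition has fewer than $m(\Delta+2m)^5$ singletons, and*

1. *there is at most one link from any row class to any column class;*
2. *if there are links from $\phi(e)$ to $\psi(f)$ and from $\phi(f)$ to $\psi(e)$, then $e\simeq f$, or $\phi(e)=\phi(f)$, or $\psi(e)=\psi(f)$.*

**Proof** We form the row classes one at a time, and then the column classes. We maintain an auxiliary graph, consisting of $\Gamma$ together with a complete graph on each class formed so far. Its balls of radius 5 have at most $(\Delta+2m)^5$ vertices. So, as long as at least $m(\Delta+2m)^5$ vertices remain unassigned in the current partition, we can greedily choose $m$ of them at mutual distances greater than 5. These form the next class. The vertices left over become singletons.

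Consider a closed chain of at most six steps, each of which is either a relation $e\simeq f$ or a move inside a specified class. Suppose that no class is specified twice. We claim that every move inside a class is stationary. Otherwise, take the most recently formed class in which a non-stationary move occurs. The remaining steps join two distinct members of this class by a path of length at most 5, whose edges existed before the class was formed. This is impossible.

For the first assertion, two links $(e,f)$ and $(e',f')$ between the same classes give such a chain $e,f,f',e',e$. Hence $e=e'$ and $f=f'$.

For the second, suppose that $\phi(e)\ne\phi(f)$ and $\psi(e)\ne\psi(f)$, and call the two links $(e_1,f_1)$ and $(f_2,e_2)$. The chain $e,e_1,f_1,f,f_2,e_2,e$ makes one move in each of $\phi(e),\psi(f),\phi(f),\psi(e)$. These moves are stationary, so $e=e_1\simeq f_1=f$. □

The second preparation concerns the matrix
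$$P_1=\begin{pmatrix}1&1&0&0\\0&1&1&0\\0&0&1&1\\1&0&0&1\end{pmatrix}.$$
Up to the order of the coordinates, its columns $v_1,\dots,v_4$ give the corners of the square in Example 2.3 of [13]. They satisfy $v_1+v_3=v_2+v_4=\mathbf 1$. The vectors
$$\tfrac12v_1,\qquad\tfrac12v_2,\qquad\tfrac12(v_3+v_4)$$
form a non-negative basis of the column space, with sum $\mathbf 1$. In this basis the four columns have coordinates $(2,0,0)$, $(0,2,0)$, $(-1,1,1)$ and $(1,-1,1)$.

Let $P=P_1^{\otimes\ell}$, an $m\times m$ matrix of zeros and ones. Taking tensor products, we obtain:

* $P_{ii}=1$, and $P_{ij}P_{ji}=0$ for $i\ne j$;
* the column space of $P$ has a basis of $3^\ell$ non-negative vectors, with sum $\mathbf 1$, in which every column has coordinates of absolute value at most $2^\ell=\sqrt m$.

The use of tensor powers to combine the first property with small rank is due to Dietzfelbinger, Hromkovič and Schnitger [6].

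**Proof of Proposition 4.1**

*Step 1: The block indexed by $E$.* In each class of size $m$, identify the members with the indices of $P$. For a singleton class use the $1\times1$ matrix $(1)$ in place of $P$.

For $e\in E$, let $u_e\in\mathbb R^E$ be the column vector supported on $\phi(e)$ and equal there to column $e$ of $P$. Let $w_e$ be the row vector obtained in the same way from $\psi(e)$. Then
$$u_e(e)=w_e(e)=1,\qquad u_e(f)u_f(e)=w_e(f)w_f(e)=0\quad(e\ne f).\tag{3}$$
Writing $\mathbf 1_\alpha$ for the indicator column of a class $\alpha$, put
$$M_0=\sum_{e\in E}u_ew_e\ +\ m\sum_{(e,f)\ \text{adjacent}}\mathbf 1_{\phi(e)}\mathbf 1_{\psi(f)}^{\top},$$
where the second sum is over ordered pairs.

There is one summand for each link. By the first part of Lemma 4.2, different summands occupy different blocks. In particular the entries of $M_0$ are at most $m$, and on the block $\phi(e)\times\psi(e)$ we have $M_0=u_ew_e$. Hence $(M_0)_{ee}=1$.

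Suppose that $e,f$ are distinct and non-adjacent, and that $(M_0)_{ef}(M_0)_{fe}\neq0$. By the second part of Lemma 4.2, $\phi(e)=\phi(f)$ or $\psi(e)=\psi(f)$. In the first case the product equals $u_f(e)u_e(f)$, and in the second it equals $w_e(f)w_f(e)$. Both contradict (3). So $M_0$ has property 2.

*Step 2: Decomposing $M_0$.* Place a copy of the non-negative basis described above on each row class, and let $F$ be the matrix with all these vectors as its columns. Do the same for the column classes, and let $G$ have the resulting vectors as its rows. If $F$ has $d_1$ columns and $G$ has $d_2$ rows, then
$$d_1,\,d_2\le|E|(3/4)^\ell+m(\Delta+2m)^5.\tag{4}$$
The columns of $F$ are independent, as are the rows of $G$. Also $FJ=J$ and $JG=J$.

Given a weighted cover $y$, let $A$ be the matrix with columns $a_i$, and $B$ the matrix with rows $b_i$, where
$$a_i=\sum_e\sqrt{y_{i,e}}\;u_e,\qquad b_i=\sum_e\sqrt{y_{i,e}}\;w_e\qquad(1\le i\le N).$$
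Then
$$AB=\sum_{e,f}\gamma_{ef}\,u_ew_f,\qquad \gamma_{ef}=\sum_i\sqrt{y_{i,e}\,y_{i,f}}.$$
We have $\gamma_{ee}=1$, and $\gamma_{ef}=0$ unless $e\simeq f$. The Cauchy–Schwarz inequality gives $\gamma_{ef}\le1$. Thus
$$M_0-AB=\sum_{(e,f)\ \text{adjacent}}\big(m\,\mathbf 1_{\phi(e)}\mathbf 1_{\psi(f)}^{\top}-\gamma_{ef}\,u_ew_f\big).$$

Expand one summand in products of a basis vector of $\phi(e)$ and a basis vector of $\psi(f)$. Every coefficient is at least $m-\sqrt m\cdot\sqrt m=0$. Therefore
$$M_0=AB+FCG,$$
where the matrix $C$ is non-negative and continuous in $y$.

The members of a class are pairwise non-adjacent, so a clique meets each class at most once. Hence $A=FA'$ and $B=B'G$, where $A'$ and $B'$ are continuous in $y$ and have entries of absolute value at most $\sqrt m$.

*Step 3: Raising the rank to the number of terms.* Multiplying out, we find that
$$\begin{pmatrix}A&F&0\\ I_N&0&mJ-B'\\ 0&0&I_{d_2}\end{pmatrix}
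\begin{pmatrix}B&I_N&0\\ CG&mJ-A'&I_{d_1}\\ G&0&0\end{pmatrix}
=\begin{pmatrix}M_0&mJ&F\\ mJ&I_N&0\\ G&0&0\end{pmatrix}.$$
The right-hand side does not depend on $y$, and we take it as $M$.

Both factors are non-negative. Reading the block rows of the first factor from the bottom up shows that its columns are independent. Reading the block columns of the second from right to left shows that its rows are independent. So $M$ has rank $r=N+d_1+d_2$. Property 1 follows from (4) and the displayed form of $M$, and property 2 follows from Step 1.

Let $T_j(y)$ be the product of column $j$ of the first factor and row $j$ of the second. The only link from $\phi(e)$ to $\psi(e)$ is $(e,e)$, so for $j\le N$,
$$T_j(y)_{ee}=a_j(e)b_j(e)=y_{j,e}.$$
These numbers already add up to $M_{ee}=1$, so the remaining terms vanish at $(e,e)$. This proves property 3. Every step is explicit, and no irrational square roots occur when $y$ is a $0/1$ matrix. □

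## 5 Topology of the Space of Explanations below Twice the Rank

**Proof of Theorem 2.3** All estimates below hold once $p$ is large in terms of $q$.

*Step 1: The parameters.* Take the graph $\Gamma$ of Section 3. Let $\ell$ be the least integer with $(4/3)^\ell\ge p^{q+1}$, and put $m=4^\ell$. Since $4<(4/3)^5$,
$$p^{q+1}\le m\le4p^{5(q+1)}=4N^{1/8}.$$
By (2), we have $\Delta\le m$, $|E|(3/4)^\ell\le N/p$ and $|E|\le N^{41/40}$. Proposition 4.1 gives a matrix $M$ whose rank satisfies
$$N\le r\le N+2N/p+486\,m^6\le N+4N/p.$$
Since $r^{1-c}\ge N^{1-c}=Np^{-1/(8q)}$, it follows that
$$K\le2N+8N/p-Np^{-1/(8q)}\le(2-4\eta)N.\tag{5}$$

*Step 2: The matrix $V$ and the map $\sigma$.* Put
$$S=m(|E|+r)^2,\qquad \theta=\frac1{8S},\qquad\tau=\frac1{400S^4}.$$
The number $S$ is at least $r$, and at least the sum of all the entries of $M$. Also $S\le16r^{87/40}$, so $\tau\ge r^{-9}$.

Let $D$ be the diagonal matrix of row sums of $(I+\tau J)M$. Its entries are at most $2S$. Define
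$$V=D^{-1}(I+\tau J)M,\qquad \sigma(x)_j=D^{-1}(I+\tau J)\,T_j(y(x))\quad(1\le j\le r).$$
The matrix $V$ is stochastic, and it is positive because $M$ has no zero column. It has rank $r$ because $I+\tau J$ is invertible, and it has at most $|E|+r\le r^2$ rows and columns. The map $\sigma$ is continuous, with values in $\widetilde{SF}_r(V)$. The statements about computation follow from Proposition 4.1.

*Step 3: Extracting cliques.* Let $\mathbf T=(T_1,\dots,T_K)$ be any point of $\widetilde{SF}_K(V;\tau)$. In every entry, $\sum_jDT_j$ differs from $M$ by at most $3S\tau$. For $s\ge\theta$, put
$$Q_j(s)=\{e\in E:(DT_j)_{ee}>s\},\qquad L_s(\mathbf T)=L\big(Q_1(s),\dots,Q_K(s)\big).$$
If $e,f$ are distinct and non-adjacent, one of $M_{ef}$ and $M_{fe}$ vanishes, and so
$$(DT_j)_{ee}(DT_j)_{ff}=(DT_j)_{ef}(DT_j)_{fe}\le3S\tau\cdot2S<\theta^2.$$
Hence every $Q_j(s)$ is a clique.

For each $e$, the $K\le2S$ numbers $(DT_j)_{ee}$ have sum at least $1/2$, so one of them is at least $2\theta$. The cliques therefore cover $E$ when $s<2\theta$. By (5) and Proposition 3.3,
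$$L_s(\mathbf T)\text{ is admissible for }\theta\le s<2\theta.\tag{6}$$

*Step 4: The map $\pi$.* The set $L_s(\mathbf T)$ shrinks as $s$ increases, and it is empty for large $s$. Let $\xi_{z,a}(\mathbf T)$ be the length of the interval
$$\{s\ge\theta:(z,a)\in L_s(\mathbf T)\},$$
taken to be 0 if the interval is empty.

Suppose that the numbers $(DT_j)_{ee}$ for two tuples $\mathbf T$ and $\mathbf T'$ differ by at most $\varepsilon$. Then
$$L_{s+\varepsilon}(\mathbf T')\subseteq L_s(\mathbf T)\qquad(s\ge\theta),\tag{7}$$
and likewise with the tuples exchanged. So their values of $\xi_{z,a}$ differ by at most $\varepsilon$, and $\xi$ is continuous.

The support of $\xi(\mathbf T)$ is contained in $L_\theta(\mathbf T)$, which has no conflicting pair. No row of $\xi(\mathbf T)$ is zero, by (6) with $s=3\theta/2$. Dividing each row by its sum therefore gives a point $\pi(\mathbf T)\in\Sigma(H)$. This point does not depend on the order of the terms. Since $r^{-9}\le\tau$, we obtain a continuous map $\pi:SF_K(V;r^{-9})\to\Sigma(H)$.

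*Step 5: The homotopy.* Take $\mathbf T=\sigma(x)$, extended by zero terms. For $j\le r$, the entries of $D\sigma(x)_j$ exceed those of $T_j(y(x))$ by at most $\tau S<\theta$. By property 3 of Proposition 4.1, $Q_j(\theta)$ is contained in the support of row $j$ of $y(x)$ when $j\le N$, and is empty otherwise. The second part of Proposition 3.3 gives
$$\operatorname{supp}\pi(\sigma(x))\subseteq L_\theta(\sigma(x))\subseteq\operatorname{supp}x.\tag{8}$$
The segment from $x$ to $\pi(\sigma(x))$ thus lies in $\Sigma(H)$. These segments form the required homotopy. □

**Proof of Theorem 0.1** If $\Sigma$ is a point, replace it by an edge. After barycentric subdivision, a set of vertices spans a simplex exactly when each pair in it spans an edge. Number the vertices $1,\dots,q$, take $n=1$, and let two distinct vertices conflict when they span no edge. Then $\Sigma(H)$ is homeomorphic to $\Sigma$.

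Apply Theorem 2.3 with $p$ as large as we please. For $r\le k\le K$, the restriction of $\pi$ to $SF_k(V)$ is the required left homotopy inverse. □

For Theorem 0.2 we use two published results. A *recolouring* changes the colour of one vertex in a proper colouring of a graph, keeping the colouring proper.

* Bonsma and Cereceda [3] proved that it is PSPACE-complete to decide whether two given proper 4-colourings of a graph are joined by a sequence of recolourings. They also constructed graphs with $O(\nu^2)$ vertices, each with two 4-colourings which are so joined, but only by sequences of length $\Omega(2^\nu)$.
* Canny [5] proved that one can decide in polynomial space whether two given rational points lie in the same connected component of a semi-algebraic set, given by explicit polynomial equations and inequalities with rational coefficients.

**Proof of Theorem 0.2** Given a graph on $[n]$ with two proper 4-colourings, take $q=4$, so that $t=200$ and $c=1/6400$. Let $(z,a)$ conflict with $(z',a)$ whenever $zz'$ is an edge. Then $\Sigma(H)$ is the complex of graph homomorphisms into the complete graph on four vertices (see [2]). Its vertices are the proper 4-colourings, and its edges are the recolourings. So the given colourings $x,x'$ are joined by recolourings if and only if they lie in the same component of $\Sigma(H)$.

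Take the least prime $p\ge\max(n,p_0)$. By Theorem 2.3 we can compute $V$, $\sigma(x)$ and $\sigma(x')$ in polynomial time. If $x$ and $x'$ are joined by a path, its image under $\sigma$ joins the two factorisations at rank size. If they are not, then $\sigma(x)$ and $\sigma(x')$ lie in different components even of $SF_K(V;r^{-9})$, because by (8) the map $\pi$ sends them to $x$ and $x'$. This proves the first assertion.

For fixed $\lambda<2$, increase $p_0$ so that $\lfloor\lambda r\rfloor\le K$. The same reduction then proves hardness for $k=\lfloor\lambda r\rfloor$.

For membership in PSPACE, note that $\widetilde{SF}_k(V)$ is defined by polynomially many linear and quadratic conditions. Two points lie in the same component of its quotient exactly when some permutation of one lies in the component of the other. We apply Canny's theorem to each permutation in turn, reusing the same space.

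The assertion for $\lambda\ge2$ follows from Proposition 2.1. □

Finally, the extra states need not provide a short cut even when a path exists. This limits any procedure that moves among nearly exact explanations in small steps.

**Theorem 5.1** *Let $c=1/6400$. There are positive stochastic matrices $V$, of arbitrarily large rank $r$ and with at most $r^2$ rows and columns, each with two points in the same component of $SF_r(V)$, such that the following holds. Let $K=\lfloor2r-r^{1-c}\rfloor$. Any sequence in $SF_K(V;r^{-9})$ leading from one point to the other, in which consecutive members differ after relabelling by at most $r^{-9}$ in each entry of each term, has at least $\exp(r^c)$ members.*

**Proof** Apply the preceding construction to the graphs of [3] with $n=O(\nu^2)$ vertices and recolouring distance $\Omega(2^\nu)$. Then $r=O(\nu^{400})$.

For each member $\mathbf T$ of the sequence, choose a proper colouring supported in the admissible set $L_{3\theta/2}(\mathbf T)$. By (8), the first and last colourings are the given ones.

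If $\mathbf T'$ follows $\mathbf T$, then the numbers $(DT_j)_{ee}$ change by at most $2S\tau<\theta/2$. By (7), both chosen colourings are supported in the admissible set $L_\theta(\mathbf T)$. We can therefore pass from one to the other by at most $n$ recolourings.

The sequence thus has $\Omega(2^\nu/n)$ members, and this exceeds $\exp(r^c)$ for large $\nu$. □

**Remark 5.2** Theorem 2.3 exhibits $\Sigma(H)$ as a homotopy retract. It does not determine the whole homotopy type of $SF_k(V)$, which may have further components and holes. Nor have we determined the second-order term in the number of states needed to join any two rank-size explanations. For the ranks of Example 2.2, this number lies between $2r-2r^{3/4}-1$ and $2r$.
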